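# A Short Proof of the Tensor Equations for the Balancing Energy Functions of Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear balanced truncation ranks the states of a control system by two energy functions, each the stabilizing solution of a Hamilton–Jacobi–Bellman equation. Kramer, Gugercin, Borggaard and Balicki computed their Taylor coefficients for systems with quadratic drift and linear input and output maps, and for gains $\gamma$ above the optimal $\mathcal H_\infty$ level. The quadratic coefficient solves a Riccati equation, and each higher one is the symmetrized solution of a Kronecker-sum linear system. We give a short proof of this result in the same setting. The product rule yields the equations of all degrees at once. One integration along the linearized closed loop then shows both that each linear system is uniquely solvable and that its symmetrized solution is the Taylor coefficient. The proof needs no shuffle matrices, induction, or eigenvalues of Kronecker sums. It also identifies the quadratic coefficient for $\gamma<1$, where the Riccati equation can have several positive definite solutions.

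## 1. Introduction

Balanced truncation reduces a control system by discarding states that are costly to reach and have little effect on the output. For linear systems, these two properties are measured by quadratic forms [2], and a closed-loop version depending on a gain $\gamma$ is due to Mustafa and Glover [3]. Scherpen [4, 5] extended both constructions to nonlinear systems. There the quadratic forms become a past and a future energy function, which solve Hamilton–Jacobi–Bellman (HJB) equations.

Near an equilibrium, such equations can be solved degree by degree, as shown by Al'brekht [6] and Lukes [7]. Fujimoto and Tsubakino [8] applied this method to balancing, and Borggaard and Zietsman [9] put it in Kronecker product form for regulator problems. Kramer, Gugercin, Borggaard and Balicki [1] obtained explicit tensor equations for the $\mathcal H_\infty$ energy functions of quadratic systems. Their main result [1, Thm. 4] concerns the future energy. It is followed by a counterpart for the past energy [1, Thm. 5] and a solvability theorem [1, Thm. 6]. Corbin and Kramer have since treated polynomial systems [10, 11] and more general regulator problems [12].

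The delicate step is the passage from polynomials to vectors. The HJB equation gives an identity between polynomials of degree $k$, whereas the algorithm solves an equation in $\mathbb R^{n^k}$, where many vectors represent the same polynomial. The Taylor coefficient itself need not solve that equation.

This note reproves the three theorems of [1] in their original setting: quadratic drift, $\gamma$ above the optimal level, and stabilizing HJB solutions with a Taylor expansion at the origin. It makes three contributions. First, a single integral identity settles both the solvability of the linear systems and the passage from polynomials to vectors. Second, one computation covers every degree and both energies. Third, we prove that the quadratic coefficient is the stabilizing Riccati solution. The argument in [1] relies on uniqueness of the positive definite solution, which can fail for $\gamma<1$.

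The tools are classical, and only their use to shorten this proof is claimed here. Matching degrees is Al'brekht's method; see Krener [13] for a concise account. The integral identity is the familiar solution formula for Lyapunov equations. Grasedyck [14] used it for Kronecker sums, and Breiten, Kunisch and Pfeiffer [15] used it for the multilinear equations satisfied by derivatives of a value function. Subtracting two Riccati equations to obtain a Sylvester equation is also standard [16].

Section 2 fixes the setting. Section 3 contains the whole proof and compares it with earlier ones. Section 4 gives two examples, and Section 5 concludes. The appendix, which the proof does not use, derives the expansion of the future energy directly from its local variational definition.

## 2. Energy functions of quadratic systems

We define the energies in Section 2.1. Section 2.2 states the two published results that supply the hypotheses in [1] and here.

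### 2.1. Past and future energy

Consider the system
$$
\dot x=f(x)+Bu,\qquad y=Cx,\qquad f(x)=Ax+F(x\otimes x), \tag{1}
$$
with $A\in\mathbb R^{n\times n}$, $F\in\mathbb R^{n\times n^2}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. For $\gamma>0$, put $\eta=1-\gamma^{-2}$. For $\gamma\ne1$, the past and future energies [5, Def. 5.1] are
$$
\mathcal E_\gamma^-(x_0)=\min_u\frac12\int_{-\infty}^0\big(\eta\|y\|^2+\|u\|^2\big)\,dt,\qquad
\mathcal E_\gamma^+(x_0)=\min_u\frac12\int_0^\infty\big(\|y\|^2+\eta^{-1}\|u\|^2\big)\,dt. \tag{2}
$$
The inputs are square integrable, $x(0)=x_0$, and the state tends to zero at the infinite end of the time interval. For $\gamma<1$, the second minimum is replaced by a maximum. As in [1], the theory is local around the origin.

### 2.2. Riccati and HJB equations

A matrix is *Hurwitz* if all its eigenvalues have negative real part. Let $\gamma_0$ be the infimum of the closed-loop $\mathcal H_\infty$ norms achievable by stabilizing controllers in the normalized $\mathcal H_\infty$ problem for $(A,B,C)$.

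**Theorem 1** ([3]; [5, Thm. 3.4]). *Let $(A,B,C)$ be minimal and $\gamma>\gamma_0$. There are symmetric positive definite matrices $X$ and $Y$ with*
$$
A^\top X+XA+C^\top C-\eta XBB^\top X=0, \tag{3}
$$
$$
AY+YA^\top+BB^\top-\eta YC^\top CY=0, \tag{4}
$$
*such that $A-\eta BB^\top X$ and $A-\eta YC^\top C$ are Hurwitz.*

Minimality is implicit in [1], where $X$ and $Y$ are taken to be positive definite. Below, the hypothesis "$\gamma>\gamma_0$ as in Theorem 1" is used only through the existence of these two matrices.

**Theorem 2** ([5, Thm. 5.2]). *Let $\mathcal E$ be smooth near the origin, with $\mathcal E(0)=0$. If*
$$
\nabla\mathcal E^\top f-\frac\eta2\|B^\top\nabla\mathcal E\|^2+\frac12\|Cx\|^2=0 \tag{5}
$$
*and the origin is asymptotically stable for $\dot x=f-\eta BB^\top\nabla\mathcal E$, then $\mathcal E=\mathcal E_\gamma^+$. If*
$$
\nabla\mathcal E^\top f+\frac12\|B^\top\nabla\mathcal E\|^2-\frac\eta2\|Cx\|^2=0 \tag{6}
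$$
*and the origin is asymptotically stable for $\dot x=-f-BB^\top\nabla\mathcal E$, then $\mathcal E=\mathcal E_\gamma^-$.*

We call such solutions *stabilizing*. Theorem 2 is how [1] passes from (2) to the HJB equations, and in Section 3 we likewise take $\mathcal E_\gamma^\pm$ to be the stabilizing solutions. At $\gamma=1$, equations (5) and (6) describe the open-loop energies of [4], and Section 3 applies to that case too.

## 3. Taylor coefficients of the energy functions

Section 3.1 prepares two differentiation formulas and one lemma. Sections 3.2 and 3.3 apply them to the future and past energies.

### 3.1. Kronecker polynomials along a stable flow

Write $x^{\otimes k}$ for the $k$-fold Kronecker power, and call $z^\top x^{\otimes k}$ the *polynomial of* $z\in\mathbb R^{n^k}$. The vector $z$ is *symmetric* if its entries $z_{i_1\dots i_k}$ are unchanged by permutations of the indices. Averaging over these permutations gives the *symmetrization* $\operatorname{sym}(z)$. This is the only symmetric vector with the same polynomial as $z$, because a symmetric vector divides the coefficient of each monomial equally among the corresponding entries.

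For a matrix $N$ of size $n\times n^q$ or $n^q\times n$, set
$$
\mathcal L_k(N)=\sum_{j=1}^k I_n^{\otimes(j-1)}\otimes N\otimes I_n^{\otimes(k-j)},
$$
so that $\mathcal L_k(N)^\top=\mathcal L_k(N^\top)$. For any $z\in\mathbb R^{n^k}$ and $a\in\mathbb R^n$, the product rule gives
$$
\nabla(z^\top x^{\otimes k})^\top a=\sum_{j=1}^k z^\top\big(x^{\otimes(j-1)}\otimes a\otimes x^{\otimes(k-j)}\big). \tag{7}
$$
Taking $a=Nx^{\otimes q}$ with $N\in\mathbb R^{n\times n^q}$, we obtain
$$
\nabla(z^\top x^{\otimes k})^\top Nx^{\otimes q}=\big(\mathcal L_k(N^\top)z\big)^\top x^{\otimes(k+q-1)}. \tag{8}
$$
If $z$ is symmetric, the $k$ terms in (7) are equal. Write $z=\operatorname{vec}(Z)$ with $Z\in\mathbb R^{n\times n^{k-1}}$. The rule $a^\top Zb=\operatorname{vec}(Z)^\top(b\otimes a)$ then gives
$$
\nabla(z^\top x^{\otimes k})=kZx^{\otimes(k-1)}. \tag{9}
$$

**Lemma 1.** *Let $M\in\mathbb R^{n\times n}$ be Hurwitz and $k\ge1$. Then $\mathcal L_k(M^\top)$ is invertible. Moreover, if the polynomial of $\mathcal L_k(M^\top)z$ is zero, then so is the polynomial of $z$.*

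*Proof.* Put $b=\mathcal L_k(M^\top)z$. By the product rule, $z^\top(e^{tM})^{\otimes k}$ has time derivative $z^\top\mathcal L_k(M)(e^{tM})^{\otimes k}=b^\top(e^{tM})^{\otimes k}$. Since $e^{tM}$ decays exponentially,
$$
z^\top=-\int_0^\infty b^\top(e^{tM})^{\otimes k}\,dt. \tag{10}
$$
Thus $b=0$ forces $z=0$, which proves invertibility. Multiplying (10) on the right by $x^{\otimes k}$ turns the integrand into the polynomial of $b$ evaluated at $e^{tM}x$, which proves the second claim. ∎

### 3.2. Coefficients of the future energy

The following is [1, Thm. 4], together with the part of [1, Thm. 6] that concerns it.

**Theorem 3.** *Let $\gamma>\gamma_0$ as in Theorem 1, and let $d\ge2$. Suppose that the future energy of (1), the stabilizing solution of (5), is $C^d$ near the origin and has the expansion*
$$
\mathcal E_\gamma^+(x)=\frac12\sum_{k=2}^d w_k^\top x^{\otimes k}+o(\|x\|^d) \tag{11}
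$$
*with symmetric coefficients $w_k=\operatorname{vec}(W_k)$, $W_k\in\mathbb R^{n\times n^{k-1}}$. Then $W_2=X$, the symmetric positive definite stabilizing solution of (3). For $3\le k\le d$, the linear system*
$$
\mathcal L_k\big((A-\eta BB^\top W_2)^\top\big)\,\widetilde w_k
=-\mathcal L_{k-1}(F^\top)w_{k-1}+\frac\eta4\sum_{\substack{i,j>2\\ i+j=k+2}}ij\,\operatorname{vec}(W_i^\top BB^\top W_j) \tag{12}
$$
*has a unique solution, and $w_k=\operatorname{sym}(\widetilde w_k)$.*

*Proof.* Put $G=\eta BB^\top$, $Q=C^\top C$, $M=A-GW_2$ and $p_k=w_k^\top x^{\otimes k}$. Taylor's theorem gives $\nabla\mathcal E_\gamma^+=\frac12\sum_k\nabla p_k+o(\|x\|^{d-1})$. Since $f$ and $\nabla\mathcal E_\gamma^+$ are $O(\|x\|)$, twice equation (5) reads
$$
\sum_{k=2}^d\nabla p_k^\top(Ax+Fx^{\otimes2})-\frac14\sum_{i,j=2}^d\nabla p_i^\top G\,\nabla p_j+x^\top Qx=o(\|x\|^d). \tag{13}
$$
Hence every homogeneous part of the left side of degree at most $d$ vanishes. Note that $\nabla p_2=2W_2x$.

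*Degree two.* The quadratic part of (13) gives $A^\top W_2+W_2A+Q-W_2GW_2=0$, since this matrix is symmetric. Subtracting the same equation for $X$, we find that $D=W_2-X$ satisfies
$$
M^\top D+D(A-GX)=0.
$$
Therefore $e^{tM^\top}De^{t(A-GX)}$ has derivative zero and equals $D$ for all $t$.

The matrix $M$ is the Jacobian at the origin of the $C^1$ vector field $f-G\nabla\mathcal E_\gamma^+$. The origin is stable for this field, so $M$ has no eigenvalue with positive real part, by Lyapunov's linearization theorem [17, Thm. 4.7]. Thus $e^{tM^\top}$ grows at most polynomially, while $e^{t(A-GX)}$ decays exponentially. Letting $t\to\infty$ gives $D=0$. So $W_2=X$, and $M$ is Hurwitz.

*Degree $k\ge3$.* The terms $(i,j)=(2,k)$ and $(k,2)$ of (13) add up to $-\nabla p_k^\top GW_2x$. The part of degree $k$ therefore gives
$$
\nabla p_k^\top Mx=-\nabla p_{k-1}^\top Fx^{\otimes2}+\frac14\sum_{\substack{i,j>2\\ i+j=k+2}}\nabla p_i^\top G\,\nabla p_j. \tag{14}
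$$
By (8), the left side is the polynomial of $\mathcal L_k(M^\top)w_k$, and the first term on the right is the polynomial of $-\mathcal L_{k-1}(F^\top)w_{k-1}$. By (9),
$$
\nabla p_i^\top G\,\nabla p_j=ij\,(x^{\otimes(i-1)})^\top W_i^\top GW_j\,x^{\otimes(j-1)}=ij\,\operatorname{vec}(W_i^\top GW_j)^\top x^{\otimes k}.
$$
Thus (14) says that $\mathcal L_k(M^\top)w_k$ has the same polynomial as the right side of (12).

By Lemma 1, system (12) has a unique solution $\widetilde w_k$. The polynomial of $\mathcal L_k(M^\top)(w_k-\widetilde w_k)$ is zero, so by the same lemma $w_k$ and $\widetilde w_k$ have the same polynomial. As $w_k$ is symmetric, $w_k=\operatorname{sym}(\widetilde w_k)$. ∎

**Remark 1.** Closed-loop stability served only to exclude eigenvalues of $M$ with positive real part. For $\gamma\ge1$, nonnegativity of the energy does this as well. Indeed, suppose that $W_2$ is positive semidefinite and $Mv=\lambda v$ with $v\neq0$ and $\operatorname{Re}\lambda>0$. The Riccati equation gives
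$$
0\le2\operatorname{Re}\lambda\;v^*W_2v=-\|Cv\|^2-\eta\|B^\top W_2v\|^2.
$$
Hence $Cv=0$ and $Av=\lambda v$, which is impossible because $A-\eta YC^\top C$ is Hurwitz. For $\gamma<1$, positivity is not enough; see Section 4.1.

### 3.3. Coefficients of the past energy

Reversing time gives [1, Thm. 5] and the rest of [1, Thm. 6].

**Theorem 4.** *Let $\gamma>\gamma_0$ as in Theorem 1, and let $d\ge2$. Suppose that the past energy of (1), the stabilizing solution of (6), is $C^d$ near the origin and has an expansion of the form (11) with symmetric coefficients $v_k=\operatorname{vec}(V_k)$. Then $V_2=Y^{-1}$, which is symmetric positive definite and satisfies*
$$
A^\top V_2+V_2A-\eta C^\top C+V_2BB^\top V_2=0. \tag{15}
$$
*For $3\le k\le d$, the linear system*
$$
\mathcal L_k\big((A+BB^\top V_2)^\top\big)\,\widetilde v_k
=-\mathcal L_{k-1}(F^\top)v_{k-1}-\frac14\sum_{\substack{i,j>2\\ i+j=k+2}}ij\,\operatorname{vec}(V_i^\top BB^\top V_j) \tag{16}
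$$
*has a unique solution, and $v_k=\operatorname{sym}(\widetilde v_k)$.*

*Proof.* The preceding proof applies to a stabilizing solution of $\nabla\mathcal E^\top f-\frac12\nabla\mathcal E^\top G\nabla\mathcal E+\frac12x^\top Qx=0$ for any symmetric $G$ and $Q$. It needs only a symmetric solution $X$ of the associated Riccati equation with $A-GX$ Hurwitz. The negative of (6) has this form, with
$$
(A,F,G,Q)\quad\text{replaced by}\quad(-A,\,-F,\,BB^\top,\,\eta C^\top C).
$$
The matrix $Y^{-1}$ takes the place of $X$. Multiplying (4) by $Y^{-1}$ on both sides shows that it solves (15), which is the negative of the Riccati equation for these data. Multiplying (4) by $Y^{-1}$ on the right gives
$$
-A-BB^\top Y^{-1}=Y(A-\eta YC^\top C)^\top Y^{-1},
$$
which is Hurwitz. Hence $V_2=Y^{-1}$, and the linear system obtained in degree $k$ is (16) multiplied by $-1$. ∎

**Remark 2.** The rows of $F$ need not be symmetric, although [1] assumes this. Also, (8) holds for every $q$. For a drift $Ax+\sum_{q\ge2}F_qx^{\otimes q}$, the proof therefore changes only in the first term on the right of (12), which becomes $-\sum\mathcal L_i(F_q^\top)w_i$, summed over $i,q\ge2$ with $i+q=k+1$. This is the formula stated in [10].

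### 3.4. Comparison with earlier proofs

The proof in [1] works through degrees two, three and four. It introduces perfect shuffle matrices and an auxiliary matricization in each of the last two, and leaves the general degree to an induction that is not written out. The computation is then sketched again for the past energy. Solvability is a further theorem, deduced from the spectrum of a Kronecker sum.

Corbin and Kramer [11] treat the general degree, for a larger class of systems. When specialized to (1), their derivation still passes through three lemmas and uses shuffle invariance to collapse and re-expand the drift term. Solvability again needs its own argument.

Krener's account [13] of Al'brekht's method is short, but it stays with polynomials and leaves the general right-hand side unspecified, so it does not yield (12). It obtains uniqueness from the eigenvalues of $p\mapsto\nabla p^\top Mx$ on homogeneous polynomials. To reach Theorem 3 that way, one must also derive the tensor formula and prove that $\mathcal L_k(M^\top)$ is invertible on the larger space $\mathbb R^{n^k}$.

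In the proof above, (8) holds for every vector, symmetric or not, so no shuffles arise. The identity (10) replaces both eigenvalue computations.

## 4. Examples

The first example concerns the quadratic coefficient, and the second the higher ones.

### 4.1. Two positive definite Riccati solutions ($n=1$)

Take $A=-1$, $F=0$, $B=C=1$ and $\gamma^2=4/7$, so that $\eta=-3/4$. Equations (3) and (4) both become $\frac34s^2-2s+1=0$, with roots $2/3$ and $2$. The stabilizing root is $X=Y=2/3$. Since $XY=4/9<\gamma^2$, the standard coupling test [3] gives $\gamma>\gamma_0$.

Both $x^2/3$ and $x^2$ are positive definite solutions of (5), but only the first is the future energy. So "the" positive definite solution in [1, Thm. 4] must be read as the stabilizing one, as it is in the proof of [1, Thm. 6].

### 4.2. A nonsymmetric right-hand side ($n=2$)

Take the planar example of [1, Sec. 4.2], with $f(x)=(-x_1+x_2-x_2^2,\,-x_2)^\top$, $y=x_1+x_2$ and $\eta=0$. Here $M=A$, $e^{tM}x=e^{-t}(x_1+tx_2,\,x_2)^\top$, and
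$$
p_2=\tfrac12x_1^2+\tfrac32x_1x_2+\tfrac54x_2^2.
$$
For $k=3$, the right side of (12) has entry $\frac12$ at index $(1,2,2)$ and entry $0$ at $(2,1,2)$. Since $\mathcal L_3(M^\top)$ preserves symmetry, $w_3$ itself does not solve (12).

The polynomial of this right side is $x_2^2(x_1+\frac32x_2)$. Applying (10) in degrees three and four gives
$$
p_3=-\tfrac13x_1x_2^2-\tfrac{11}{18}x_2^3,\qquad p_4=\tfrac1{12}x_2^4.
$$
At $x=(\frac14,-\frac14)$ we obtain $\frac12(p_2+p_3+p_4)=187/18432\approx1.01453993\cdot10^{-2}$, the value reported in [1, Table 1].

## 5. Conclusions

For quadratic systems with $\gamma>\gamma_0$, the tensor equations of [1] for the stabilizing HJB solutions follow from the product rule and the decay of the linearized closed-loop flow. That decay selects the Riccati solution, makes the Kronecker sums invertible, and justifies the symmetrization. Lemma 1 also shows that the symmetrized solution depends only on the polynomial of the right-hand side. An implementation may therefore use whichever vector representing that polynomial is cheapest to form.

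## Appendix A. The expansion from the variational definition

Like [1], Section 3 starts from an HJB solution that has a Taylor expansion. For the local form of (2), the expansion of the future energy can be obtained without Theorem 2 and without assuming any smoothness. The argument completes the square, as in [13]; a related error estimate for bilinear systems appears in [15].

**Proposition 1.** *Let $\gamma>\gamma_0$ as in Theorem 1, with $\gamma\ne1$, and let $d\ge2$. Set $W_2=X$, define $w_k=\operatorname{sym}(\widetilde w_k)$ recursively by (12), and let $P=\frac12\sum_{k=2}^dw_k^\top x^{\otimes k}$. Define $\mathcal E_\gamma^+$ by (2), as an infimum or supremum over trajectories that stay in the ball $\|x\|\le\rho$. If $\rho>0$ is small enough, then*
$$
\mathcal E_\gamma^+(x)=P(x)+O(\|x\|^{d+1})\qquad\text{as }x\to0.
$$

*Proof.* Keep the notation $G$, $M$, $p_k$ of Section 3.2. The matrix $M$ is Hurwitz, so the recursion is well defined by Lemma 1. Let $H[\varphi]$ be the left side of (5) with $\varphi$ in place of $\mathcal E$. Then $2H[P]$ is the left side of (13), and its quadratic part vanishes by (3). Since $p_k$ is also the polynomial of $\widetilde w_k$, formulas (8), (9) and (12) give (14) for $3\le k\le d$. Hence $H[P]=O(\|x\|^{d+1})$.

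Let $S$ be the positive definite solution of $M^\top S+SM=-I_n$, and put $U=(x^\top Sx)^{(d+1)/2}$. Then $\nabla U=O(\|x\|^d)$, and $\nabla U^\top Mx\le-c\|x\|^{d+1}$ for some $c>0$. Because $f-G\nabla P=Mx+O(\|x\|^2)$ and $2d\ge d+2$, for each fixed $\kappa$ we have
$$
H[P\pm\kappa U]=H[P]\pm\kappa\nabla U^\top Mx+O(\|x\|^{d+2}).
$$
Choose $\kappa$ large and then $\rho$ small. The functions $\varphi_\pm=P\pm\kappa U$ then satisfy $H[\varphi_+]\le0\le H[\varphi_-]$ on the ball.

Along a trajectory of (1), every $C^1$ function $\varphi$ satisfies
$$
\frac12\big(\|y\|^2+\eta^{-1}\|u\|^2\big)=-\frac{d}{dt}\varphi(x)+H[\varphi](x)+\frac1{2\eta}\big\|u+\eta B^\top\nabla\varphi(x)\big\|^2. \tag{17}
$$
The feedbacks $u_\pm=-\eta B^\top\nabla\varphi_\pm$ give $C^1$ closed loops $\dot x=Mx+O(\|x\|^2)$. For small $x_0$, their trajectories stay in the ball and decay exponentially, so both feedbacks are admissible.

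Now integrate (17) over $[0,\infty)$ with $\varphi=\varphi_\pm$. If $\eta>0$, every admissible input costs at least $\varphi_-(x_0)$, and $u_+$ costs at most $\varphi_+(x_0)$. If $\eta<0$, every admissible input costs at most $\varphi_+(x_0)$, and $u_-$ costs at least $\varphi_-(x_0)$. In both cases $|\mathcal E_\gamma^+-P|\le\kappa U$ near the origin. ∎
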